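\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}
\title{A Full Multigrid Method for $N^{1/3}$ Elliptic Eigenvalues
in $\mathcal O(N)$ Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a multigrid scheme which computes many eigenvalues of a
symmetric, uniformly elliptic Dirichlet problem with the order of work that
full multigrid needs for one. For linear elements with $N$ unknowns on
regularly refined quasi-uniform meshes in two or three dimensions, the first
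$K$ eigenvalues cost $\mathcal O(N+K^3)$ arithmetic operations in total, and
each eigenfunction costs $\mathcal O(N)$ more. The errors are controlled by a
geometrically weighted sum of the best approximation errors on the levels,
plus a term of first order in the finest mesh size. The work and eigenvalue
estimates need neither spectral gaps nor elliptic regularity. When regularity
holds, they give the usual finite element order. For $H^2$-regular problems in
three dimensions, a randomized extension approximates all of the first $N$
eigenvalues in $\mathcal O(N)$ operations and satisfies the finite element
error bound in the mean. The constants in the operation counts are very large,
and the results concern asymptotic complexity.
\end{abstract}

\section{Introduction}

Full multigrid solves an elliptic boundary value problem with $N$ unknowns up
to the discretization error in $\mathcal O(N)$ operations
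\cite{BrennerScott,HackbuschBook}. Multigrid methods for eigenpairs go back to
\cite{Bank,BrandtMcCormickRuge,CaiMandelMcCormick,Hackbusch}. Starting from
the multilevel correction method \cite{LinXie}, Xie \cite{Xie} (see also
\cite{ChenXieXu}) proved that one eigenpair can be computed to discretization
accuracy with $\mathcal O(N)$ operations and $\mathcal O(\log N)$ coarse
eigenvalue solves. His theorem requires the coarse mesh size $H$ to be so small
that $C_i\eta_a(H)$ is small. Here $C_i$ grows as the eigenvalue becomes less
isolated, and $\eta_a(H)$, defined in Section 2, may decay arbitrarily slowly
for rough coefficients. Explicit and sharper estimates are given in
\cite{DangWangXieZhou,XuXieZhang}. The method of \cite{XuXieZhang} avoids
orthogonalization on the fine mesh, but it still performs one fine-grid
iteration for each eigenpair. So $K$ eigenvalues cost at least a multiple of
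$KN$ operations.

Another approach is to compress the operator first. M{\aa}lqvist and Peterseim
\cite{MPeig} build a coarse space whose eigenvalue errors are of order $H^4$
without any regularity, at the cost of a fine-grid solve times a power of
$|\log H|$. The gamblet method of Xie, Zhang and Owhadi \cite{XieZhangOwhadi}
and the substructuring method of Gerds and Grasedyck \cite{GerdsGrasedyck}
scale linearly in $N$ up to logarithmic factors. Livne and Brandt
\cite{LivneBrandt} proposed an $\mathcal O(N\log N)$ multiscale representation
of a whole eigenbasis in one dimension. We know of no earlier result in two or
three dimensions which keeps the $\mathcal O(N)$ bound of \cite{Xie}, for
general coefficients, when the number of eigenvalues grows like a power of $N$.

Our purpose is to prove such a result, for linear elements on regularly refined
quasi-uniform simplicial meshes. It improves the theorem of \cite{Xie} as
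follows.
\begin{enumerate}
\item The first $K$ eigenvalues cost $\mathcal O(N+K^3)$ arithmetic operations,
which is $\mathcal O(N)$ for $K\le N^{1/3}$. With $K$ orthonormal
eigenfunctions the cost is $\mathcal O(KN+K^3)$, which is proportional to the
size of the output for $K\le N^{1/2}$ (Theorem \ref{thm:work}).
\item The only condition on the coarse mesh is that it has a fixed multiple of
$K$ nodes. The multiple depends on the domain, the ellipticity bounds and the
mesh quality, but not on spectral gaps or on the smoothness of the coefficients
(Theorem \ref{thm:error}). If $\eta_a(h)\le Ch^s$ on all levels, with
$0<s\le1$, the error in $\lambda_i$ is at most $C\lambda_i^2h^{2s}$ on the
finest mesh, uniformly in $i\le K$. Under the approximation hypothesis of
\cite{Xie}, its energy norm and eigenvalue estimates are recovered as soon as
the finest mesh is fine enough (Corollary \ref{cor:orders}).
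\item In three dimensions, if $\eta_a(h)\le Ch$, a randomized extension gives
all of the first $N$ eigenvalues in $\mathcal O(N)$ operations. In this case
the bound $C\lambda_i^2h^2$ holds in expectation after summation over $i\le L$,
for every $L\le N$ (Theorem \ref{thm:all}).
\end{enumerate}

The scheme is different from that of \cite{Xie}. Its passage from coarse to
fine meshes is one linear map, the same for all eigenfunctions, and the
Galerkin matrices of this map can be formed beforehand in $\mathcal O(N)$
operations. Several ingredients are known. Polynomial smoothing of
prolongations is used in \cite{VanekMandelBrezina}. Energy minimization over
the kernel of a coarse projection comes from \cite{MPloc,Owhadi}, and its
approximation by a local iteration from \cite{KornhuberPeterseimYserentant}.
Localized spectral filters are used in \cite{Lin}, and extra smoothing on
coarse levels is the idea of cascadic multigrid \cite{BornemannDeuflhard}.
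Here we minimize an energy from which the low frequencies have been filtered
out. The error of such a step is an exponentially small multiple of the coarse
approximation error, so a bounded polynomial degree suffices on the finest
mesh. We show that the step can be repeated stably, and that skipping more and
more levels makes the total fill-in linear in $N$.

Section 2 fixes the finite element setting. Section 3 contains the scheme with
its error and work estimates. Section 4 treats the whole spectrum, and
Section 5 discusses the limits of the results.

\section{Finite element approximation of the eigenvalue problem}

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polygon or
polyhedron. Put $V=H_0^1(\Omega)$ and
\[
a(u,v)=\int_\Omega(\nabla u\cdot\mathcal A\nabla v+\phi uv)\,dx,\qquad
b(u,v)=\int_\Omega uv\,dx,
\]
with norms $\|\cdot\|_a$ and $\|\cdot\|_b$. The symmetric matrix $\mathcal A$
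and the function $\phi\ge0$ are bounded and measurable, and
$\alpha_0\|\nabla v\|_b^2\le\|v\|_a^2\le\alpha_1\|\nabla v\|_b^2$ on $V$ with
$\alpha_0>0$. The problem is to find $\lambda\in\mathbb R$ and $0\ne u\in V$
with
\begin{equation}\label{eq:evp}
a(u,v)=\lambda b(u,v),\qquad\forall v\in V.
\end{equation}
Its eigenvalues are $\lambda_1\le\lambda_2\le\cdots$, with $b$-orthonormal
eigenfunctions $u_1,u_2,\dots$.

Let $\mathcal T_0,\dots,\mathcal T_n$, $n\ge1$, be conforming simplicial meshes,
each obtained from the previous one by regular refinement (see \cite{Bey} for
$d=3$). Thus the only child of an element $T$ which contains a given vertex $x$
of $T$ is the image of $T$ under the homothety with center $x$ and ratio $1/2$.
Set $h_k=2^{-k}H$. We assume that the elements of $\mathcal T_k$ have diameter
at most $\sigma h_k$ and measure at least $h_k^d/\sigma$. Unless stated
otherwise, all constants depend only on $\Omega,\alpha_0,\alpha_1,\sigma$, and
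$\simeq$ denotes two-sided bounds with such constants.

Let $V_k\subset V$ be the linear finite element space on $\mathcal T_k$, with
hat functions $\varphi_{k,x}$ and dimension $N_k\ge1$. We have
\begin{equation}\label{eq:weyl}
N_k\simeq h_k^{-d},\qquad \lambda_i\simeq i^{2/d},
\end{equation}
the latter by comparison with the Laplacian on two cubes. The $L^2$-projection
$Q_k$ onto $V_k$ satisfies \cite{BrambleXu}
\begin{equation}\label{eq:Q}
\|v-Q_kv\|_b\le Ch_k\|v\|_a,\qquad \|Q_kv\|_a\le C\|v\|_a,\qquad\forall v\in V,
\end{equation}
and the inverse inequality $\|v\|_a\le Ch_k^{-1}\|v\|_b$ holds on $V_k$. The
finite element eigenpairs $(\bar\lambda_i,\bar u_i)\in\mathbb R\times V_n$ solve
\begin{equation}\label{eq:devp}
a(\bar u_i,v)=\bar\lambda_ib(\bar u_i,v),\qquad\forall v\in V_n,
\end{equation}
and are ordered and normalized as above. Replacing $V_n$ by a subspace $W$
defines the Ritz pairs $(\wt\lambda_i,\wt u_i)$ of $W$. By the min-max
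principle, $\lambda_i\le\bar\lambda_i\le\wt\lambda_i$.

We call a finite dimensional space $E\ne\{0\}$ \emph{invariant} if it is spanned
by eigenfunctions of \eqref{eq:evp}, or by eigenfunctions of \eqref{eq:devp}.
Let $\lambda_E$ be the largest of their eigenvalues. Examples are
$E_i=\spn\{u_1,\dots,u_i\}$ and $\bar E_i=\spn\{\bar u_1,\dots,\bar u_i\}$.
Expansion in eigenfunctions shows that for each $u\in E$ there is $f\in E$ with
\begin{equation}\label{eq:f}
a(u,v)=b(f,v)\quad\forall v\in V_n,\qquad
\|f\|_a\le\lambda_E\|u\|_a,\qquad \|f\|_b\le\lambda_E^{1/2}\|u\|_a .
\end{equation}
Distances are measured in $\|\cdot\|_a$. Define
\begin{gather*}
\delta(E,W)=\sup_{u\in E,\ \|u\|_a=1}\dist(u,W),\qquad
\delta_k(E)=\delta(E,V_k),\\
\eta_a(h_k)=\sup_{f\in L^2(\Omega),\ \|f\|_b=1}\dist(\mathcal L^{-1}f,V_k),
\end{gather*}
where $a(\mathcal L^{-1}f,v)=b(f,v)$ for all $v\in V$. In \eqref{eq:f}, $u$ is
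either $\mathcal L^{-1}f$ or its $a$-orthogonal projection onto $V_n$. Therefore
\begin{equation}\label{eq:deltaeta}
\delta_k(E)\le\lambda_E^{1/2}\eta_a(h_k).
\end{equation}

The first part of the next lemma is a bound of Knyazev (see
\cite{KnyazevOsborn}), and the second is a variant of an argument in
\cite[Chapter 6]{StrangFix}. We include the short proofs.

\begin{lemma}\label{lem:ritz}
Let $W\subset V_n$ have the Ritz pairs $(\wt\lambda_j,\wt u_j)$.

{\rm(i)} If $i\le\dim W$ and $E=E_i$ or $E=\bar E_i$, then
$\wt\lambda_i-\lambda_E\le\wt\lambda_i\,\delta(E,W)^2$.

{\rm(ii)} Suppose that the $L^2$-projection $\Pi$ onto $W$ satisfies
$\|\Pi v\|_a\le C_W\|v\|_a$ on $V$. For $\tau>0$ put
$W(\lambda,\tau)=\spn\{\wt u_j:|\wt\lambda_j-\lambda|<\tau\lambda\}$. Then every
eigenpair $(\lambda,u)$ of \eqref{eq:evp} or \eqref{eq:devp} satisfies
\[
\dist(u,W(\lambda,\tau))\le(1+C_W/\tau)\dist(u,W).
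\]
\end{lemma}
\begin{proof}
For $w\in V_n$, the $a$- and $b$-orthogonal projections of $w$ onto an invariant
space $E$ are the same function $w_E$. Hence
\begin{equation}\label{eq:cos}
\lambda_E\|w\|_b^2\ge\lambda_E\|w_E\|_b^2\ge\|w_E\|_a^2 .
\end{equation}
In (i) we may assume $\delta:=\delta(E,W)<1$. Let $w$ be the $a$-orthogonal
projection of $0\ne u\in E$ onto $W$. Then
$\|w\|_a^2\ge(1-\delta^2)\|u\|_a^2$, and
\[
\|w_E\|_a\ge\frac{a(w,u)}{\|u\|_a}=\frac{\|w\|_a^2}{\|u\|_a}
\ge(1-\delta^2)^{1/2}\|w\|_a .
\]
The projection of $E$ has dimension $i$, so \eqref{eq:cos} and the min-max
principle give $(1-\delta^2)\wt\lambda_i\le\lambda_E$.

In (ii), let $w=\sum_jc_j\wt u_j$ be the $a$-orthogonal projection of $u$. From
$\wt\lambda_jc_j=a(u,\wt u_j)=\lambda b(u,\wt u_j)$ we get
$(\wt\lambda_j-\lambda)c_j=\lambda b(u-w,\wt u_j)$. Thus
\[
\sum_{|\wt\lambda_j-\lambda|\ge\tau\lambda}\wt\lambda_jc_j^2
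\le\tau^{-2}\sum_j\wt\lambda_jb(u-w,\wt u_j)^2=\tau^{-2}\|\Pi(u-w)\|_a^2,
\]
and the triangle inequality finishes the proof.
\end{proof}

\section{Full multigrid algorithm for many eigenvalues}

We identify $V_k$ with $\mathbb R^{N_k}$ through the basis
$h_k^{-d/2}\varphi_{k,x}$, so that $v^Tv\simeq\|v\|_b^2$. For a symmetric
positive definite matrix $B$ we write $\|v\|_B^2=v^TBv$. Inequalities between
symmetric matrices refer to their quadratic forms.

The scheme replaces $V_k$ by a subspace of $V_n$ of the same dimension. A linear
map $\Phi_k:V_k\to V_n$ is called \emph{admissible} if
\begin{equation}\label{eq:adm}
Q_k\Phi_k=I\ \text{ on }V_k,\qquad
\|\Phi_kQ_kv\|_a\le2\|v\|_a\quad\forall v\in V_n .
\end{equation}
It defines the space $W_k=\Phi_kV_k$ and the matrices $A_k$, $M_k$ given by
\[
w^TA_kv=a(\Phi_kv,\Phi_kw),\qquad w^TM_kv=b(\Phi_kv,\Phi_kw).
\]
The map $\Phi_n=I$ is admissible and gives the stiffness and mass matrices.

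For $l<k$ we need a sparse projection onto $Y=\{y\in V_k:Q_ly=0\}$. We use the
dual functions from Stevenson's construction of prewavelets \cite{Stevenson}.
With $x$ running over the interior vertices of $\mathcal T_l$, put
\[
\theta_x=\frac{2^{d+1}\varphi_{l+1,x}-\varphi_{l,x}}{\int_\Omega\varphi_{l,x}}
\in V_{l+1},\qquad
Zv=v-\sum_xb(v,\varphi_{l,x})\theta_x,\quad v\in V_k .
\]
If $x'\ne x$ is another vertex of an element $T\in\mathcal T_l$ containing $x$,
the homothety gives
$\int_T\varphi_{l+1,x}\varphi_{l,x'}=2^{-d-1}\int_T\varphi_{l,x}\varphi_{l,x'}$.
So $b(\theta_x,\varphi_{l,x'})=0$ for every vertex $x'\ne x$, including the
boundary vertices. Since the hat functions sum to one,
$b(\theta_x,\varphi_{l,x})=\int_\Omega\theta_x=1$. It follows that $Z$ maps $V_k$
into $Y$ and is the identity on $Y$. The supports have bounded overlap and
$\|\theta_x\|_b\|\varphi_{l,x}\|_b\le C$. With the inverse inequality on
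$V_{l+1}$, this yields
\begin{equation}\label{eq:Z}
\|v-Zv\|_b+h_l\|v-Zv\|_a\le C\|v\|_b .
\end{equation}

\begin{lemma}\label{lem:adm}
There is an integer constant $\kappa\ge1$ such that every admissible $\Phi_k$
satisfies
\begin{equation}\label{eq:AM}
\kappa^{-1}I\le M_k\le\kappa I,\qquad 0<A_k\le\kappa h_k^{-2}I .
\end{equation}
The $L^2$-projection $\Pi_k$ onto $W_k$ satisfies $\|\Pi_kv\|_a\le C\|v\|_a$ on
$V$. If $l<k$ and $B=A_k+h_l^{-2}M_k$, then for $y\in Y$ and $v\in V_k$
\begin{gather}
\|y\|_B^2\le\kappa\|y\|_{A_k}^2,\qquad \|Zv\|_B^2\le\kappa\|v\|_B^2,
\label{eq:YZ}\\
\|v-Q_lv\|_{A_k}\le C\dist(\Phi_kv,V_l).\label{eq:detail}
\end{gather}
\end{lemma}
\begin{proof}
For $v\in V_k$ we have the $L^2$-orthogonal splitting
$\Phi_kv=v+(I-Q_k)\Phi_kv$. So \eqref{eq:adm}, \eqref{eq:Q} and the inverse
inequality give
\begin{equation}\label{eq:equiv}
\|\Phi_kv\|_a\le2\|v\|_a\le Ch_k^{-1}\|v\|_b,\qquad
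\|v\|_b\le\|\Phi_kv\|_b\le C\|v\|_b .
\end{equation}
This proves \eqref{eq:AM} and the inverse inequality on $W_k$. For $v\in V$ let
$w=\Phi_kQ_kv$. Then $\|w\|_a\le C\|v\|_a$ and $Q_k(v-w)=0$, whence
$\|v-w\|_b\le Ch_k\|v\|_a$. Therefore
$\|\Pi_kv\|_a\le\|w\|_a+Ch_k^{-1}\|\Pi_k(v-w)\|_b\le C\|v\|_a$.

If $y\in Y$, then $Q_l\Phi_ky=0$, so $\|\Phi_ky\|_b\le Ch_l\|\Phi_ky\|_a$. This is
the first bound in \eqref{eq:YZ}. By \eqref{eq:Z} and \eqref{eq:equiv},
$\|v-Zv\|_B\le Ch_l^{-1}\|v\|_b\le C\|v\|_B$, which gives the second. Finally,
$v-Q_lv=(Q_k-Q_l)(\Phi_kv-w)$ for every $w\in V_l$, and \eqref{eq:detail} follows
from \eqref{eq:equiv} and \eqref{eq:Q}.
\end{proof}

\subsection{One coarsening step}

Suppose that $A_k$ and $M_k$ are known. Given a level $l<k$ and integers
$r\ge4\kappa$, $m\ge1$, we construct $A_l$ and $M_l$. The construction uses the
maximally flat filter polynomial \cite{Herrmann}
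\[
q(t)=\sum_{i=m}^{rm}\binom{rm}{i}t^i(1-t)^{rm-i}.
\]
For $0<t\le1$ it satisfies
\begin{equation}\label{eq:q}
0<q(t)\le1,\qquad q(t)\le(ert)^m,\qquad t(1-q(t))\le1/r .
\end{equation}
Indeed, $q(t)$ is the probability of at least $m$ successes in $rm$ independent
trials, so $q(t)\le\binom{rm}{m}t^m\le(ert)^m$. Moreover,
\[
t(1-q(t))=\sum_{i<m}\frac{i+1}{rm+1}\binom{rm+1}{i+1}t^{i+1}(1-t)^{rm-i}
\le\frac{m}{rm+1}.
\]

\begin{algorithm}\label{alg:step} One Coarsening Step
\begin{enumerate}
\item Set $B=A_k+h_l^{-2}M_k$. Let $\chi$ be the Chebyshev polynomial of degree
$2^{k-l}\kappa m$ for the interval $[\kappa^{-1}h_l^{-2},2\kappa h_k^{-2}]$, scaled
so that $\chi(0)=1$. Let $G$ be the polynomial $(1-\chi(t)^2)/t$ evaluated at $B$.
\item Form the filtered stiffness matrix and the smoother
\[
\wt A=A_k\,q(GA_k),\qquad S=I-\kappa^{-1}ZGZ^T\wt A .
\]
\item With $\mu=4\kappa^2m$, define $P:V_l\to V_k$ by $Pv=S^\mu v$, and set
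\[
A_l=P^TA_kP,\qquad M_l=P^TM_kP .
\]
\end{enumerate}
We abbreviate this as $(A_l,M_l,P)=\mathit{Coarsen}(A_k,M_k,l,r,m)$.
\end{algorithm}

\begin{theorem}\label{thm:step}
Let $\Phi_k$ be admissible, and put $\Phi_l=\Phi_kP$ and $W_l=\Phi_lV_l$. Then
$Q_l\Phi_l=I$ on $V_l$, and
\begin{equation}\label{eq:stab}
\|\Phi_lQ_lv\|_a\le\big(1+C_1(r^{-1}+e^{-m})\big)\|\Phi_kQ_kv\|_a,
\qquad\forall v\in V_n .
\end{equation}
Every invariant space $E$ with $41r\lambda_Eh_l^2\le1$ satisfies
\begin{equation}\label{eq:step}
\delta(E,W_l)\le\big(1+C(r\lambda_Eh_l^2+e^{-m})\big)\delta(E,W_k)
+Ce^{-m}\big(\delta_l(E)+r\lambda_E^{1/2}h_l\big).
\end{equation}
The constants do not depend on $k-l$, $r$ or $m$.
\end{theorem}
\begin{proof}
Write $A=A_k$, $M=M_k$, $h=h_l$ and $X=GA$.

\emph{Step 1: the filtered energy.}
By \eqref{eq:AM}, the interval in Algorithm \ref{alg:step} contains the spectrum
of $B$. The ratio of its endpoints is $2\kappa^24^{k-l}$, so the usual Chebyshev
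bound gives $\chi^2\le4e^{-2\sqrt2m}\le e^{-m}$ there. Since $I-GB=\chi(B)^2$,
\begin{equation}\label{eq:G}
\tfrac12B^{-1}\le G\le B^{-1},\qquad \|(I-GB)v\|_B\le e^{-m}\|v\|_B .
\end{equation}
In particular $0<A\le G^{-1}$. Hence $X$ has a basis of eigenvectors which is
orthonormal for $G^{-1}$, with eigenvalues $t_i\in(0,1]$. In this basis the forms
$A$, $\wt A$ and $D:=A-\wt A$ are diagonal, with entries $t_i$, $t_iq(t_i)$ and
$t_i(1-q(t_i))$. By \eqref{eq:q},
\[
0<\wt A\le A,\qquad 0\le D\le A,\qquad D\le r^{-1}G^{-1}\le2r^{-1}B .
\]
Put $\omega^2=2\kappa/r\le1/2$. Then \eqref{eq:YZ} yields
\begin{equation}\label{eq:onY}
y^TDy\le\omega^2\|y\|_A^2,\qquad \|y\|_A^2\le2\|y\|_{\wt A}^2,
\qquad\forall y\in Y .
\end{equation}

\emph{Step 2: the smoother.}
The range of $I-S$ lies in $Y$, and so does that of $I-S^\mu$. Thus $Q_lP=I$ on
$V_l$, and $Q_l\Phi_l=Q_lQ_k\Phi_kP=I$. The map $S$ leaves $Y$ invariant and is
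self-adjoint for $\wt A$, with
$v^T\wt A(I-S)v=\kappa^{-1}\|Z^T\wt Av\|_G^2$. We use the formula
\[
\|Z^T\wt Av\|_{B^{-1}}=\sup_{w\ne0}\frac{(Zw)^T\wt Av}{\|w\|_B}.
\]
By $\wt A\le B$ and \eqref{eq:YZ}, this is at most $\kappa^{1/2}\|v\|_{\wt A}$.
Hence the spectrum of $S$ lies in $[0,1]$. For $v=y\in Y$, the choice $w=y$
together with \eqref{eq:YZ} and \eqref{eq:onY} shows that the supremum is at
least $(2\kappa)^{-1/2}\|y\|_{\wt A}$. By \eqref{eq:G}, the spectrum of $S|_Y$
therefore lies in $[0,1-1/(4\kappa^2)]$. Using \eqref{eq:onY} once more, we obtain
\begin{equation}\label{eq:S}
\|S^\mu y\|_A\le\sqrt2e^{-m}\|y\|_A,\qquad
\|(I-S^\mu)v\|_A\le\sqrt2\|v\|_{\wt A}
\end{equation}
for $y\in Y$ and $v\in V_k$. We shall apply these bounds to the identity
\begin{equation}\label{eq:split}
v-PQ_lv=(I-S^\mu)v+S^\mu(v-Q_lv).
\end{equation}

\emph{Step 3: stability.}
Split $v\in V_k$ as $v=v_0+y$, where $y\in Y$ and $v_0$ is $\wt A$-orthogonal to
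$Y$. Then $|v_0^TAy|=|v_0^TDy|\le\omega\|v_0\|_A\|y\|_A$, so
$\|v\|_A^2\ge(1-\omega^2)\|v_0\|_A^2$. Also $Sv_0=v_0$ and $Q_lv=Q_lv_0$. Applying
\eqref{eq:split}, \eqref{eq:S} and \eqref{eq:detail} to $v_0$ gives
\[
\|PQ_lv\|_A\le(1+Ce^{-m})\|v_0\|_A\le(1+Ce^{-m})(1+\omega^2)\|v\|_A .
\]
Replacing $v$ by $Q_kv$ proves \eqref{eq:stab}.

\emph{Step 4: eigenfunctions have little filtered energy.}
Write $\lambda=\lambda_E$ and $\delta=\delta(E,W_k)$. For $u\in E$ define
$Ru\in V_k$ by requiring that $\Phi_kRu$ be the $a$-orthogonal projection of $u$
onto $W_k$. Let $\|u\|_a=1$, put $v=Ru$, and take $f$ from \eqref{eq:f}. Define
$z\in V_k$ by $\Phi_kz=\Pi_kf$. Then $Av=Mz$ and
$\Phi_k(z-Rf)=\Pi_k(f-\Phi_kRf)$. The stability of $\Pi_k$, the bounds in
\eqref{eq:f} and $\lambda h^2\le1$ imply
\begin{equation}\label{eq:z}
\|z\|_M\le\lambda^{1/2},\qquad \|z\|_B\le C\lambda^{1/2}h^{-1},\qquad
\|z-Rf\|_A\le C\lambda\delta .
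\end{equation}
Let $t_*=e^{-3}/r$. The hypothesis on $E$ gives $t_*\ge2\lambda h^2$. Let $F$ be
the spectral projection of $X$ for $(t_*,1]$. It is orthogonal for $A$.

For $t\le t_*$, \eqref{eq:q} gives $q(t)\le e^{3-2m}rt$. Since $G\le h^2M^{-1}$,
\begin{equation}\label{eq:low}
\|(I-F)v\|_{\wt A}^2\le e^{3-2m}r\,v^TAGAv
=e^{3-2m}r\,z^TMGMz\le e^{3-2m}r\lambda h^2 .
\end{equation}
To estimate $Fv$, put $\xi=\sup\{\|FRw\|_A:w\in E,\ \|w\|_a=1\}$. From
$M=h^2(B-A)$ we get
\[
Xv=GMz=h^2\big((I-X)z-(I-GB)z\big).
\]
Apply $F$, which commutes with $X$, and use \eqref{eq:G}, \eqref{eq:z} and
$\|FRf\|_A\le\lambda\xi$. The result is
\[
t_*\|Fv\|_A\le h^2\big(\|Fz\|_A+e^{-m}\|z\|_B\big)
\le\lambda h^2\xi+C\lambda h^2\delta+Ce^{-m}\lambda^{1/2}h .
\]
After taking the supremum over $u$, the term $\lambda h^2\xi$ can be absorbed on
the left. Together with \eqref{eq:low} and $\wt A\le A$, this shows
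\begin{equation}\label{eq:small}
\|v\|_{\wt A}\le Cr\big(\lambda h^2\delta+e^{-m}\lambda^{1/2}h\big).
\end{equation}

\emph{Step 5: approximation.}
With $u$ and $v$ as in Step 4, we have $\|u-\Phi_kv\|_a\le\delta$ and
$\dist(\Phi_kv,V_l)\le\delta+\delta_l(E)$. By \eqref{eq:split}, \eqref{eq:S} and
\eqref{eq:detail},
\[
\dist(u,W_l)\le\delta+\|v-PQ_lv\|_A
\le\delta+\sqrt2\|v\|_{\wt A}+Ce^{-m}\big(\delta+\delta_l(E)\big).
\]
Inserting \eqref{eq:small} gives \eqref{eq:step}.
\end{proof}

\subsection{Full multigrid method for many eigenvalues}

We now apply Algorithm \ref{alg:step} along a sparse sequence of levels. Let
$J=\lceil\sqrt n\,\rceil$ and $k_j=\max\{n-j^2,0\}$, so that
$n=k_0>k_1>\dots>k_J=0$. For positive integers $p$ and $r_0$, set
\[
m_j=pj^2,\qquad r_j=r_0\min\{j,J+1-j\}^2,\qquad j=1,\dots,J .
\]

\begin{algorithm}\label{alg:fmg} Full Multigrid Scheme for Many Eigenvalues
\begin{enumerate}
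\item For $j=1,\dots,J$, compute
\[
(A_{k_j},M_{k_j},P_j)=\mathit{Coarsen}(A_{k_{j-1}},M_{k_{j-1}},k_j,r_j,m_j).
\]
\item Solve $A_0v_i=\wt\lambda_iM_0v_i$, with
$\wt\lambda_1\le\dots\le\wt\lambda_{N_0}$ and $M_0$-orthonormal vectors $v_i$.
\item For each eigenfunction that is wanted, go up through the levels and
compute $\wt u_i=P_1P_2\cdots P_Jv_i$.
\end{enumerate}
\end{algorithm}

Put $\Phi_{k_j}=P_1\cdots P_j$. The output consists of Ritz pairs of
$W_0=\Phi_0V_0$, so the functions $\wt u_i$ are $b$-orthonormal. With
$\gamma=e^{-p}$, we measure the error for an invariant space $E$ by
\begin{equation}\label{eq:Delta}
\Delta(E)=\sum_{k=0}^n\gamma^{\,n-k}\delta_k(E)+\gamma\lambda_E^{1/2}h_n .
\end{equation}
If $E$ is spanned by eigenfunctions of \eqref{eq:devp}, then $\delta_n(E)=0$, and
every remaining term contains a factor $\gamma$.

\begin{theorem}\label{thm:error}
There are constants $r_0$, $p_0$ and $c_*>0$, depending only on
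$\Omega,\alpha_0,\alpha_1,\sigma$, with the following property. If $p\ge p_0$ and
$1\le K\le c_*N_0$, then the output of Algorithm \ref{alg:fmg} satisfies
\begin{equation}\label{eq:eigval}
0\le\wt\lambda_i-\bar\lambda_i\le C\lambda_i\Delta(\bar E_i)^2,\qquad
0\le\wt\lambda_i-\lambda_i\le C\lambda_i\Delta(E_i)^2,\qquad i\le K .
\end{equation}
If $(\lambda,u)$ is an eigenpair of \eqref{eq:evp} or \eqref{eq:devp} with
$\lambda\le\bar\lambda_K$ and $\|u\|_a=1$, then
\begin{equation}\label{eq:eigfun}
\dist(u,W_0(\lambda,\tau))\le C(1+\tau^{-1})\,\Delta(\spn\{u\}),
\qquad\forall\tau>0 .
\end{equation}
All maps $\Phi_{k_j}$ are admissible. For $1\le j\le J$, the same estimates hold
for $W_{k_j}$ and its Ritz pairs if
$K\le K_j:=\lfloor c_*(r_0/r_j)^{d/2}N_{k_j}\rfloor$.
\end{theorem}
\begin{proof}
We have $\sum_jr_j^{-1}\le4/r_0$ and $\sum_je^{-m_j}\le2e^{-p}$. Choose
$r_0\ge4\kappa$ and $p_0\ge2$ so that $C_1(4/r_0+2e^{-p_0})\le\log2$. If
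$\Phi_{k_0},\dots,\Phi_{k_{j-1}}$ are admissible, Theorem \ref{thm:step} applies
to the first $j$ steps, and the product of the factors in \eqref{eq:stab} is at
most $2$. Thus $\Phi_{k_j}$ is admissible, and by induction this holds for all $j$.

Fix $j$, write $k=k_j$, and let $\wt\lambda_i$ be the Ritz values of $W_k$. The
case $j=J$ is the output of the algorithm, because $r_J=r_0$. For $i\le K_j$,
\eqref{eq:weyl} gives $\lambda_ih_k^2\le Cc_*^{2/d}r_0/r_j$. If $c_*$ is small,
\eqref{eq:Q} and \eqref{eq:equiv} then show that all $u\in E_i$ satisfy
\[
\|\Phi_kQ_ku\|_b\ge\|Q_ku\|_b\ge\tfrac12\|u\|_b,\qquad
\|\Phi_kQ_ku\|_a\le C\|u\|_a .
\]
By the min-max principle, $\bar\lambda_i\le\wt\lambda_i\le C\lambda_i$, with $C$
independent of $c_*$. After decreasing $c_*$ we therefore have
$41r_j\bar\lambda_ih_k^2\le1$ for $i\le K_j$.

Let $E$ be invariant with $\lambda_E\le\bar\lambda_K$, where $K\le K_j$. For
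$1\le t\le j$ we have $r_t\le(j-t+1)^2r_j$ and $h_{k_t}\le2^{t-j}h_k$. Hence
\[
41r_t\lambda_Eh_{k_t}^2\le(j-t+1)^24^{t-j}\le1 .
\]
So \eqref{eq:step} holds in each of the first $j$ steps, and
$\sum_{t\le j}(r_t\lambda_Eh_{k_t}^2+e^{-m_t})\le C$. Iterating \eqref{eq:step}
and using $n-k_t\le t^2$, we find
\[
\delta(E,W_k)\le C\delta_n(E)+C\sum_{t=1}^j\gamma^{t^2}
\big(\delta_{k_t}(E)+r_0t^22^{t^2}\lambda_E^{1/2}h_n\big)\le C\Delta(E).
\]
The last inequality uses $\sum_tt^2(2\gamma)^{t^2}\le C\gamma$ for
$\gamma\le e^{-2}$. Now \eqref{eq:eigval} follows from Lemma \ref{lem:ritz}(i) and
$\wt\lambda_i\le C\lambda_i$. Estimate \eqref{eq:eigfun} follows from Lemma
\ref{lem:ritz}(ii) and the stability of $\Pi_k$.
\end{proof}

Regularity is needed only to turn \eqref{eq:Delta} into a power of $h_n$. Part
(ii) below gives the error bounds of \cite[Theorem 3.2]{Xie}. The hypothesis
$\delta_k(E)=\delta_{k-1}(E)/2$ made there corresponds to $s=1$.

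\begin{corollary}\label{cor:orders}
Let the conditions of Theorem \ref{thm:error} hold, and let $0<s\le1$.

{\rm(i)} If $\eta_a(h_k)\le C_\eta h_k^s$ for $0\le k\le n$, then
\[
\wt\lambda_i-\bar\lambda_i\le C\gamma^2\lambda_i^2h_n^{2s},\qquad
\wt\lambda_i-\lambda_i\le C\lambda_i^2h_n^{2s},\qquad i\le K,
\]
where $C$ depends also on $C_\eta$.

{\rm(ii)} Fix an infinite hierarchy $\mathcal T_0,\mathcal T_1,\dots$ as in
Section 2. Let $\lambda$ be an eigenvalue of \eqref{eq:evp} with eigenspace $E$,
and let $\mathcal I=\{i:\lambda_i=\lambda\}$ be contained in $\{1,\dots,K\}$.
Suppose that $\delta_k(E)/h_k^s$ stays between two positive constants. Then for
all sufficiently large $n$ and all $i\in\mathcal I$,
\[
\dist\big(\bar u_i,\spn\{\wt u_j:j\in\mathcal I\}\big)
\le C_\lambda\gamma\,\delta_n(E),\qquad
0\le\wt\lambda_i-\bar\lambda_i\le C_\lambda\delta_n(E)^2,
\]
with $C_\lambda$ independent of $n$ and $p$.
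\end{corollary}
\begin{proof}
In case (i), \eqref{eq:deltaeta} and $\bar\lambda_i\le C\lambda_i$ give
$\Delta(\bar E_i)\le C\gamma\lambda_i^{1/2}h_n^s$ and
$\Delta(E_i)\le C\lambda_i^{1/2}h_n^s$. Insert these in \eqref{eq:eigval}.

In case (ii), let $\bar E$ and $\wt E$ be spanned by the $\bar u_i$ and the
$\wt u_i$ with $i\in\mathcal I$. As $n\to\infty$, $\Delta(E_i)\to0$ uniformly in
$p$, so $\bar\lambda_i$ and $\wt\lambda_i$ tend to $\lambda_i$ for $i\le K$. For
$i>K$ they are at least $\lambda_{K+1}>\lambda$. Hence there is $\tau>0$ such
that, for large $n$,
\[
V_n(\lambda,\tau)=\bar E,\qquad
W_0(\lambda,\tau)=W_0(\bar\lambda_i,\tau)=\wt E\quad(i\in\mathcal I).
\]
Recall that $\delta(\cdot,\cdot)$ is symmetric for spaces of equal finite
dimension. Lemma \ref{lem:ritz}(ii) with $W=V_n$ thus gives
$\delta(\bar E,E)\le C_\lambda\delta_n(E)$, and
\[
\delta_k(\bar E)\le\delta(\bar E,E)+\delta_k(E)\le C_\lambda2^{n-k}\delta_n(E).
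\]
Since $\delta_n(\bar E)=0$ and $h_n\le C_\lambda\delta_n(E)$, we get
$\Delta(\bar E)\le C_\lambda\gamma\delta_n(E)$. The first claim follows from
\eqref{eq:eigfun}. Applied to $u\in E$, \eqref{eq:eigfun} also gives
$\delta(\wt E,E)\le C_\lambda\Delta(E)\le C_\lambda\delta_n(E)$. Taking
$w=\wt u_i$ in \eqref{eq:cos} shows
$\wt\lambda_i-\lambda\le\wt\lambda_i\delta(\wt E,E)^2$, which proves the second
claim.
\end{proof}

\begin{remark}
A spectral gap enters only when one asks which of the computed functions belong
to a given eigenspace, through $\tau$ in \eqref{eq:eigfun} and through
$C_\lambda$. It plays no role in \eqref{eq:eigval}, in the choice of the coarse
mesh, or in the work.
\end{remark}

It remains to count the operations. We assume that the meshes, the matrices
$A_n$, $M_n$ and the constants $\kappa$, $r_0$ are given, and we work in exact
arithmetic. As in \cite{Xie}, the coarse eigenvalue problem is regarded as solved
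exactly. We charge it the customary $\mathcal O(N_0^3)$ operations of a dense
solver.

\begin{theorem}\label{thm:work}
Step 1 of Algorithm \ref{alg:fmg} needs at most $C_pN_n$ operations, and Step 3
needs at most $C_pN_n$ operations for each eigenfunction. Here $C_p$ depends only
on $p$ and $\Omega,\alpha_0,\alpha_1,\sigma$. Consequently, for fixed $p$ and a
coarse mesh with $K/c_*\le N_0=\mathcal O(K)$, the $K$ eigenvalues in Theorem
\ref{thm:error} cost $\mathcal O(N_n+K^3)$ operations, and the $K$ eigenpairs cost
$\mathcal O(KN_n+K^3)$.
\end{theorem}
\begin{proof}
The rows and columns of all matrices are indexed by mesh vertices. Say that a
matrix has \emph{radius} $\varrho$ if its entries vanish for vertices more than
$\varrho$ apart. Radii add under multiplication.

Suppose that $A_k$ and $M_k$ in Algorithm \ref{alg:step} have radius $\rho h_k$,
with $\rho\ge1$. The matrix $G$ is a polynomial in $B$ of degree less than
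$2^{k-l+1}\kappa m$, so it has radius $2\kappa m\rho h_l$. Note that the factor
$2^{k-l}$ has been absorbed in the new mesh size. Then $\wt A$ has radius
$Crm^2\rho h_l$. The matrix $Z$ and the inclusion $V_l\to V_k$ have radius $Ch_l$,
and each of their entries costs $\mathcal O(1)$ operations. Hence $P$, $A_l$,
$M_l$ and all intermediate matrices have radius $Crm^3\rho h_l$.

Since $A_n$ and $M_n$ have radius $\sigma h_n$ and $r_jm_j^3\le r_0p^3j^8$,
induction shows that all matrices of the $j$th step have radius $\rho_jh_{k_j}$,
where
\begin{equation}\label{eq:rho}
\rho_j=(Cpj)^{8j}.
\end{equation}
As $h_{k_j}\le4^jh_{k_{j-1}}$, they have at most $C(4^j\rho_j)^d$ nonzero entries
in each row and column. One matrix sum or product therefore costs at most
$C(4^j\rho_j)^{2d}N_{k_{j-1}}$ operations. By Horner's rule the step needs at most
$C(4^j+r_j)m_j$ of them, and the coefficients of the scalar polynomials cost a
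fixed power of this number. Finally,
$N_{k_{j-1}}\le C2^{-d(j-1)^2}N_n$. The work in Step 1 is thus at most
\[
N_n\sum_{j=1}^\infty(Cpj)^{Cj}\,2^{-d(j-1)^2}=C_pN_n .
\]
The series converges because $j\log j=o(j^2)$. The same quantity bounds the total
number of nonzero entries of $P_1,\dots,P_J$, which gives the bound for Step 3.
\end{proof}

\begin{remark}
In a hierarchy generated from a fixed initial mesh, take as $\mathcal T_0$ the
first mesh with at least $K/c_*$ interior vertices. Then $N_0=\mathcal O(K)$. If no
mesh below the finest one qualifies, then $N_n=\mathcal O(K)$, and
\eqref{eq:devp} can be solved directly within the same bound.
\end{remark}

\section{Approximation of the whole spectrum}

By Theorem \ref{thm:error}, the intermediate matrices carry accurate
approximations of the higher eigenvalues. They are too large for a dense solver,
but the relative accuracy $\lambda_ih_n^2$ to be reached is also lower. We
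extract these eigenvalues from Chebyshev moments with Hutchinson's trace
estimator \cite{Hutchinson}. This is a standard method of spectral density
estimation; see \cite{BravermanKrishnanMusco,MuscoEtAl} for bounds of the type
below, and \cite{HallmanTroester} for the use of fewer samples at higher degrees.
Random signs and values of trigonometric functions are counted as single
operations, and $\mathbb E$ denotes expectation.

\begin{lemma}\label{lem:density}
Let $\Phi_k$ be admissible, let $A_k$ and $M_k$ have radius $\rho h_k$ with
$\rho\ge1$, and let $\wt\lambda_i$ be the Ritz values of $W_k$. For every integer
$\nu\ge2$, a randomized algorithm with at most
$C\rho^d(N_k\nu+\nu^2)\log^2\nu$ operations produces numbers $\wh\lambda_i$ with
\[
\mathbb E\sum_{i=1}^{N_k}|\wh\lambda_i-\wt\lambda_i|
\le CN_kh_k^{-2}\,\frac{\log\nu}{\nu}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:AM}, all Ritz values are at most $\Lambda=\kappa^2h_k^{-2}$. Let $G$
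be the sum of the first $\kappa^2\lceil\log\nu\rceil$ terms of the series
$\kappa^{-1}\sum_{t\ge0}(I-M_k/\kappa)^t$. Then
$(1-1/\nu)M_k^{-1}\le G\le M_k^{-1}$. Write the eigenvalues of $GA_k$, in
increasing order, as $\Lambda\sin^2(\vartheta_i/2)$ with $\vartheta_i\in[0,\pi]$.
They differ from the $\wt\lambda_i$ by at most $\Lambda/\nu$. The matrix
$X=I-2GA_k/\Lambda$ has the eigenvalues $\cos\vartheta_i$, and
$G^{-1/2}XG^{1/2}$ is symmetric. Since $G$ has condition number at most
$2\kappa^2$, the Chebyshev polynomials $T_t(X)$ have spectral norm at most $C$.

Put $\mu_t=N_k^{-1}\operatorname{tr}T_t(X)=N_k^{-1}\sum_i\cos t\vartheta_i$ and
\[
F(\xi)=\frac{\#\{i:\vartheta_i\le\xi\}}{N_k},\qquad
F_\nu(\xi)=\frac\xi\pi+\frac2\pi\sum_{t=1}^{\nu-1}\mu_t\frac{\sin t\xi}{t}.
\]
The series $\sum_{t\ge1}t^{-1}\sin tx$ equals $(\pi-x)/2$ on $(0,2\pi)$, and its
tail from $t=\nu$ is bounded by $C/(1+\nu|\sin(x/2)|)$. Using this at
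$x=\xi\pm\vartheta_i$ gives
\[
|F(\xi)-F_\nu(\xi)|\le\frac{C}{N_k}\sum_i\frac1{1+\nu|\xi-\vartheta_i|},
\qquad 0<\xi<\pi .
\]
On the grid $\xi_l=l\pi/\nu$, $1\le l<\nu$, it follows that
$\sum_l|F(\xi_l)-F_\nu(\xi_l)|\le C\log\nu$.

Let $z_1,z_2,\dots$ be independent vectors of independent uniform signs. For
$1\le t<\nu$, let $\wh\mu_t$ be the average of $N_k^{-1}z^TT_t(X)z$ over the first
$R_t=\lceil\nu^2/(tN_k)\rceil$ of them. For any real matrix $U$, the variable
$z^TUz$ has mean $\operatorname{tr}U$ and variance at most $2\|U\|_F^2$. Hence
$\mathbb E(\wh\mu_t-\mu_t)^2\le C/(N_kR_t)\le Ct/\nu^2$. Define $\wh F$ like
$F_\nu$, with $\wh\mu_t$ in place of $\mu_t$. The discrete orthogonality of the
sines yields
\[
\mathbb E\sum_l|\wh F(\xi_l)-F_\nu(\xi_l)|^2
=\frac{2\nu}{\pi^2}\sum_{t=1}^{\nu-1}\frac{\mathbb E(\wh\mu_t-\mu_t)^2}{t^2}
\le\frac{C\log\nu}{\nu}.
\]
By the Cauchy--Schwarz inequality,
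$\mathbb E\sum_l|\wh F(\xi_l)-F(\xi_l)|\le C\log\nu$.

Now set
\[
\wh\vartheta_i=\frac\pi\nu\,\#\{l:N_k\wh F(\xi_l)<i-\tfrac12\},\qquad
\wh\lambda_i=\Lambda\sin^2(\wh\vartheta_i/2).
\]
With $F$ in place of $\wh F$, the first formula would give $\vartheta_i$ up to an
error $\pi/\nu$. Since $N_kF(\xi_l)$ is an integer, at most
$2N_k|\wh F(\xi_l)-F(\xi_l)|$ half-integers lie between it and $N_k\wh F(\xi_l)$.
Therefore
\[
\sum_i|\wh\vartheta_i-\vartheta_i|
\le\frac{\pi N_k}{\nu}\Big(1+2\sum_l|\wh F(\xi_l)-F(\xi_l)|\Big),
\]
and the error bound follows.

The numbers $R_t$ do not increase, so the Chebyshev recurrence needs
$\sum_tR_t\le\nu+C\nu^2N_k^{-1}\log\nu$ products of $X$ with a vector. Each costs
at most $C\rho^dN_k\log\nu$ operations. Evaluating and sorting the values
$\wh F(\xi_l)$ and reading off the $\wh\vartheta_i$ takes
$\mathcal O(\nu^2+N_k)$ more.
\end{proof}

\begin{theorem}\label{thm:all}
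Let $d=3$, suppose that $\eta_a(h_k)\le C_\eta h_k$ for $0\le k\le n$, and let the
coarse mesh be chosen with $N_0\simeq N_n^{1/3}$. Then a randomized algorithm
with $\mathcal O(N_n)$ operations produces $\wh\lambda_1,\dots,\wh\lambda_{N_n}$
such that
\begin{equation}\label{eq:all}
\mathbb E\sum_{i=1}^L|\wh\lambda_i-\lambda_i|\le C\sum_{i=1}^L\lambda_i^2h_n^2,
\qquad 1\le L\le N_n,
\end{equation}
where $C$ depends also on $C_\eta$.
\end{theorem}
\begin{proof}
Run Steps 1 and 2 of Algorithm \ref{alg:fmg} with $p=p_0$. This costs
$\mathcal O(N_n)$. For $1\le j<J$, apply Lemma \ref{lem:density} on level
$k_j=n-j^2$ with $\nu_j=\lceil(9/2)^{j^2}\rceil$. From
$8^n\simeq N_n/N_0\simeq N_n^{2/3}$ we get $8^{3j^2/2}\le CN_n$. Hence
\[
N_{k_j}\nu_j\le C(9/16)^{j^2}N_n,\qquad
\nu_j^2\le C(81/4)^{j^2}\le C(9/10)^{j^2}N_n .
\]
By \eqref{eq:rho}, $\rho_j^3\log^2\nu_j\le(Cj)^{Cj}$. So the total work is
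$\mathcal O(N_n)$.

Assign each index $i\le N_n$ to the largest $j\in\{1,\dots,J\}$ with $i\le K_j$.
Let $\wh\lambda_i$ be the $i$th value obtained on level $k_j$, by the dense solver
if $j=J$ and by Lemma \ref{lem:density} otherwise. If there is no such $j$, then
$i>K_1$ and $\lambda_i\simeq h_n^{-2}$ by \eqref{eq:weyl}. In this case
$\wh\lambda_i=h_n^{-2}$ has error at most $C\lambda_i^2h_n^2$.

If $i$ is assigned to $j$, Theorem \ref{thm:error} and \eqref{eq:deltaeta} show
that the $i$th Ritz value of $W_{k_j}$ differs from $\lambda_i$ by at most
$C\lambda_i^2h_n^2$. It remains to add the errors from Lemma \ref{lem:density}.
Suppose that some $i\le L$ is assigned to $j<J$. Then $L>K_{j+1}$, so
$L\ge c_*(j+1)^{-3}N_{k_{j+1}}\ge C^{-j}N_{k_j}$. Let $\Sigma_L$ be the sum on the
right of \eqref{eq:all}. By \eqref{eq:weyl},
\[
\Sigma_L\ge C^{-1}L^{7/3}h_n^2\ge C^{-j}4^{-j^2}N_{k_j}h_{k_j}^{-2}.
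\]
The expected error from this level is therefore at most
\[
C^j4^{j^2}\frac{\log\nu_j}{\nu_j}\,\Sigma_L\le C^jj^2(8/9)^{j^2}\Sigma_L .
\]
Summation over $j$ proves \eqref{eq:all}.
\end{proof}

\section{Concluding remarks}

The linear work bound of full multigrid, proved in \cite{Xie} for one eigenpair,
holds for $N^{1/3}$ eigenvalues at once, with a coarse mesh that is independent
of spectral gaps and of regularity. For $H^2$-regular problems in three
dimensions it extends, in the mean, to the first $N$ eigenvalues.

These are asymptotic results in exact arithmetic. The constants depend on the
contrast $\alpha_1/\alpha_0$, and the constant $C_p$ given by our proof is far too
large to predict any gain on meshes of practical size. We report no numerical
experiments. Theorem \ref{thm:all} bounds sums of errors and does not give the
bound $C\lambda_i^2h_n^2$ for each high eigenvalue separately. We do not know
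whether this is possible in linear work, nor whether Theorem \ref{thm:all} holds
in two dimensions.

\end{document}
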